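\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb R}
\newcommand{\cR}{\mathcal R}
\newcommand{\cN}{\mathcal N}
\newcommand{\cB}{\mathcal B}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\eps}{\varepsilon}

\title{\bf Byzantine-Resilient Optimization of Multi-Dimensional Functions\\ with Optimal Network Robustness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
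\maketitle

\begin{abstract}
Agents with convex costs on $\R^d$ wish to agree on a good parameter, although up to $F$ in-neighbors of each may be Byzantine. Kuwaranancharoen, Xin and Sundaram showed that on a $((2d+1)F+1)$-robust network the regular agents can reach consensus and approach a ball containing the true minimizer. We show that $((\lceil d/2\rceil+1)F+1)$-robustness suffices for a stronger conclusion: the states converge to a common exact minimizer of a convex combination of the regular costs, with explicitly bounded weights. Every such point lies in the earlier ball. For $d\ge2$ this robustness cannot be lowered by one, even if the agents know the network. Below the threshold, every $(qF+1)$-robust network with $q\ge2$ still admits a common limit in the ball, with a stationarity error of order $1/\sqrt q$ that does not depend on $d$. This order is optimal in high dimension. Our agents need no identifiers and know neither the topology nor the size of the network. Their communication, however, is exponential in $d$, and to attain the exact threshold for even $d$ they exchange entire cost functions.
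\end{abstract}

\section{Introduction}

In distributed optimization, agents that communicate only with their neighbors try to minimize the average of their costs. When some agents are Byzantine, the minimizer of the average of the regular costs cannot in general be found \cite{SV15,SG}. For scalar costs there is a natural substitute. Su and Vaidya \cite{SV15,SV21} ask for a minimizer of some convex combination of the regular costs, and Sundaram and Gharesifard \cite{SG} reach the convex hull of the local minimizers on every $(2F+1)$-robust network.

For general convex costs on $\R^d$, Kuwaranancharoen, Xin and Sundaram \cite{KXS20} obtain consensus and convergence to a ball $\cB(\hat x,R^*)$ around an auxiliary point $\hat x$. They assume bounded subgradients and $((2d+1)F+1)$-robustness. Their later paper \cite{KXS24} computes $\hat x$ concurrently, and gives a variant for $(2F+1)$-robust networks that keeps the ball but gives up the consensus guarantee. For smooth, strongly convex costs, \cite{KS} proves geometric convergence to a ball with approximate consensus. Exact optimization is possible when the costs are redundant \cite{Zhu}. For the simpler task of agreeing on a point in the convex hull of the inputs, \cite{Yan} uses $((d+1)F+1)$-robustness; see also \cite{Vai}.

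These results leave two questions. First, the center $\hat x$ itself lies in the ball, so the guarantee does not show that the agents have optimized anything. Can the scalar guarantee of \cite{SV15} be recovered? Second, how much robustness does that take? We answer both, and we also bound the error that remains when the network is less robust:

\begin{center}\small
\begin{tabular}{llll}
\hline
 & Robustness & Agreement & Guarantee\\
\hline
\cite{KXS20,KXS24} & $(2d+1)F+1$ & consensus & ball\\
\cite{KXS24} & $2F+1$ & not guaranteed & ball\\
Theorem~\ref{thm:main} & $(\lceil d/2\rceil+1)F+1$ & common limit & ball, exact weighted minimizer\\
Theorem~\ref{thm:main} & $qF+1$, any $q\ge2$ & common limit & ball, weighted subgradient of norm $\le L/\sqrt{2q-2}$\\
\hline
\end{tabular}
\end{center}

Here $L$ bounds the subgradients; the third row needs no such bound. Theorem~\ref{thm:lower} shows that the robustness in the third row is optimal, and that the error in the fourth is optimal up to an absolute constant when $d\ge32q$. These results concern what is achievable. The filters of \cite{KXS20,KXS24} are far cheaper to run.

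Several of our tools come from earlier work. The fixed-point lemma adapts the argument of Greenberg \cite{Gre} and Schofield \cite{Sch} for the core of a voting game, combined with Maurey's sampling argument (see \cite{ABMT}). We use the propagation rule of Koo \cite{Koo}, a variant of the consensus rule of \cite{LZKS}, and views of anonymous networks \cite{YK}. Arguments that intersect sets shielded from several candidate fault sets appear in \cite{TV}. The lower bounds use the covering technique of \cite{FLM} and the simplex inputs of \cite{MH,VG}.

\section{Notation and Terminology}

\subsection{General Notation}
We write $[M]=\{1,\dots,M\}$, $\|\cdot\|$ for the Euclidean norm, $\cB(x,r)$ for a closed ball, $[x,y]$ for a segment, and $\partial f(x)$ for a subdifferential. The map $\pi_k$ rounds every coordinate down to a multiple of $2^{-k}$. We use the nested finite grids
\[
\cZ_k=2^{-k}\mathbb Z^d\cap[-k,k)^d,\qquad \cZ_0=\emptyset .
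\]

\subsection{Graph Theory}
The network is a directed graph $\mathcal G=(\mathcal V,\mathcal E)$ without loops, on $N\ge2$ nodes. Node $v_i$ receives messages from its in-neighbors $\cN_i^-$, and $\bar\cN_i=\cN_i^-\cup\{v_i\}$.

\begin{definition}[\cite{LZKS}]
A set of nodes is $r$-reachable if one of its members has at least $r$ in-neighbors outside it. A graph is $r$-robust if any two nonempty sets that are not $r$-reachable intersect.
\end{definition}

For $r\ge2$, the sets $\{v_i\}$ and $\mathcal V\setminus\{v_i\}$ show that all in-degrees of an $r$-robust graph are at least $r$.

\subsection{Adversarial Behavior}
Communication takes place in synchronous rounds. Each node numbers its incoming links and knows on which link a message arrives. The nodes in an unknown set $\mathcal A$ are Byzantine: they know everything and may send arbitrary messages, different on each link. A missing or malformed message is replaced by a default one. The set $\cR=\mathcal V\setminus\mathcal A$ of regular nodes is nonempty.

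\begin{definition}
For an integer $F\ge1$, the set $\mathcal A$ is $F$-local if no regular node has more than $F$ in-neighbors in $\mathcal A$.
\end{definition}

\section{Problem Formulation}

Each regular node has a cost $f_i:\R^d\to\R$. The ideal objective is $f=|\cR|^{-1}\sum_{v_i\in\cR}f_i$.

\begin{assumption}\label{ass:convex}
Every regular cost is convex and has a nonempty, bounded set of minimizers.
\end{assumption}

All sublevel sets of such a cost are bounded. Fix an integer $q\ge2$, which will measure the robustness of the network, and put
\begin{equation}\label{eq:s}
m=\min\{d+1,\,2q-1\},\qquad s_i=\max\{1,\,|\bar\cN_i|-mF\},\qquad s=\min_{v_i\in\cR}s_i .
\end{equation}
Note that $s\le|\cR|$. Let $\Lambda_s$ be the set of probability vectors $\lambda$ on $\cR$ whose entries are at most $1/s$, and define
\[
f_\lambda=\sum_{v_i\in\cR}\lambda_if_i,\qquad
\cP_s=\bigcup_{\lambda\in\Lambda_s}\argmin f_\lambda,\qquad
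D(x,y)=\min_{\lambda\in\Lambda_s}\big(f_\lambda(x)-f_\lambda(y)\big).
\]
Our first goal is convergence to a common point of $\cP_s$. We write $\cP_1\supseteq\cP_s$ for the corresponding set with unrestricted weights.

For less robust networks we need a relaxed goal. As in \cite{KXS20}, let $\hat x$ be a point shared by the regular nodes. It may be the auxiliary point of that paper or simply the origin. For $\eps\ge0$, let $\cX(\eps)$ be the set of all $x$ such that
\begin{equation}\label{eq:target}
D(x,y)\le\eps\|x-y\|\quad\text{for all }y\in\R^d,
\qquad
D(x,y)\le0\quad\text{for all }y\in[\hat x,x].
\end{equation}
This set is closed because $D$ is continuous. Proposition~\ref{prop:region} will show that $\cX(0)=\cP_s$ and that $\cX(\eps)$ always lies in the ball of \cite{KXS20}. In the algorithm and its analysis we translate coordinates so that $\hat x=0$.

\section{A Resilient Screen-and-Vote Algorithm}

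In iteration $k$ of Algorithm~\ref{alg}, each node approves some points of $\cZ_k$, the nodes vote on the approvals, and each node selects a state. We give two screens for the approval step, and all nodes use the same one. Put
\begin{equation}\label{eq:eps}
\nu=\begin{cases}2q-3&\text{for the local screen,}\\ 2q-2&\text{for the relay screen,}\end{cases}
\qquad
\eps=\begin{cases}0&\text{if }\nu\ge d,\\ \zeta/\sqrt\nu&\text{if }\nu<d,\end{cases}
\end{equation}
where $\zeta$ is the constant in Assumption~\ref{ass:zeta} below.

\begin{algorithm}[h]
\caption{Screen-and-Vote Dynamics}\label{alg}
\textbf{Input at $v_i$:} the cost $f_i$ and the parameters $d,F,q$ (and $\zeta$ if $\nu<d$)
\begin{algorithmic}[1]
\For{$k=1,2,\dots$}
\For{$v_i\in\cR$ in parallel}
\State $\cY_i[k]\gets$ \texttt{local\_screen}$(k)$ or \texttt{relay\_screen}$(k)$
\State $w_i\gets$ \texttt{vote}$(w_i,\cY_i[k])$
\State $x_i[k]\gets$ \texttt{select}$(w_i)$
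\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

The steps are as follows.

\begin{enumerate}
\item \texttt{local\_screen}. Every node sends its function value and one subgradient at each point of $\cZ_k\setminus\cZ_{k-1}$. Node $v_i$ stores what it receives from $v_j$ in a table $(f_{ij},g_{ij})$, and sets $f_{ii}=f_i$. If
\[
f_{ij}(y)<f_{ij}(x)+\langle g_{ij}(x),y-x\rangle\quad\text{for some }x,y\in\cZ_k,
\]
it discards that table and uses $f_{ij}\equiv0$ from then on. Write $f_{iJ}=|J|^{-1}\sum_{v_j\in J}f_{ij}$. For $x,y\in\cZ_k$, node $v_i$ computes
\begin{equation}\label{eq:Delta}
\Delta_i(x,y)=\max_{\substack{B\subseteq\cN_i^-\\|B|\le F}}\ \min_{\substack{J\subseteq\bar\cN_i\setminus B\\|J|=s_i}}\big(f_{iJ}(x)-f_{iJ}(y)\big).
\end{equation}
Let $\tau_k=k2^{-k}$. Let $c_k(x,y)=0$ if $y\in\pi_k([0,x])$, and $c_k(x,y)=\eps\|x-y\|$ otherwise. The node creates a new bit for each pair $(x,y)$, equal to $1$ exactly when $\Delta_i(x,y)\le c_k(x,y)+\tau_k$. The bits are exchanged for $k$ rounds. A bit is raised to $1$ when at least $F+1$ in-neighbors send $1$ for it, and is never lowered. Finally, $\cY_i[k]$ consists of those $x$ whose bit is $1$ for every $y\in\cZ_k$.

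\item \texttt{relay\_screen}. The \emph{view} of $v_i$ at depth $0$ is $\omega_i^0=f_i$. In relay round $l+1$ each node sends $\omega_i^l$. The view $\omega_i^{l+1}$ consists of $\omega_i^l$ followed by the messages received, listed in link order. Each iteration adds $m$ relay rounds.

A \emph{scenario} $E$ consists of a $(qF+1)$-robust graph with numbered incoming links, an $F$-local Byzantine set, regular costs, and all Byzantine relay messages. The costs must satisfy Assumption~\ref{ass:convex}, and also Assumption~\ref{ass:zeta} if $\nu<d$. Let $|E|$ be its number of nodes and $\cX_E(\eps)$ its set \eqref{eq:target}. In iteration $k$, node $v_i$ calls $E$ \emph{plausible} if $|E|\le k$ and some regular node of $E$ has the view $\omega_i^{mk}$. It sets
\[
\cY_i[k]=\cZ_k\cap\pi_k\Big(\bigcap_{E\text{ plausible}}\cX_E(\eps)\Big),
\]
where an intersection over no scenarios is $\R^d$.

\item \texttt{vote}. For each $x\in\cZ_k$, node $v_i$ creates a variable $w_i(k,x)$, equal to $0$ if $x\in\cY_i[k]$ and to $1$ otherwise. Then all variables $w_i(l,x)$ with $l\le k$ are exchanged for $k$ rounds. Each is updated separately by
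\begin{equation}\label{eq:vote}
w_i\gets\tfrac12\big(\min\{w_i,a_i\}+\max\{w_i,b_i\}\big),
\end{equation}
where $a_i$ and $b_i$ are the $(F+1)$-th smallest and the $(F+1)$-th largest values received.

\item \texttt{select}. A \emph{chain} is a finite or infinite sequence $(n;y_n,y_{n+1},\dots)$ with $n\ge1$, $y_l\in\cZ_l$ and $y_l=\pi_l(y_{l+1})$. Chains ending at the same level are ordered by $n$, then by $y_n$, then by $y_{n+1}$, and so on, with each grid ordered lexicographically. A chain ending at level $k$ is \emph{admissible} at $v_i$ if $w_i(l,y_l)\le1/(k+1)$ for all its entries. The state $x_i[k]$ is the last entry of the first admissible chain, or $0$ if there is none.
\end{enumerate}

\begin{remark}
With the local screen, the algorithm needs only function values and subgradients. Iteration $k$ has $2k+1$ rounds, with messages of $O(|\cZ_k|^2)$ numbers, where $|\cZ_k|=(2k2^k)^d$. The schedule is fixed in advance, so the messages could also be sent $d$ numbers at a time. The relay screen transmits entire functions, as does the first algorithm of \cite{SV15}, and we place no bound on its local computation. Its purpose is to determine the exact threshold when $d$ is even.
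\end{remark}

\section{Assumptions and Main Results}

\begin{assumption}[needed only if $\nu<d$]\label{ass:zeta}
For every $x$, the set $\bigcup_{v_i\in\cR}\partial f_i(x)$ lies in some ball of radius $\zeta$.
\end{assumption}

The subgradient bound $L$ assumed in \cite{KXS20} implies this with $\zeta=L$.

\begin{assumption}\label{ass:robust}
The graph is $(qF+1)$-robust with $q\ge2$, and $\mathcal A$ is $F$-local.
\end{assumption}

The next lemma follows the argument of \cite{LZKS}. We include the proof because we need a rate that is uniform over all votes.

\begin{lemma}\label{lem:scalar}
Under Assumption~\ref{ass:robust} and the update \eqref{eq:vote}, the intervals spanned by the regular values are nested. Every $N$ rounds their length is multiplied by at most $1-2^{-N-1}$.
\end{lemma}

\begin{proof}
Let the interval be $[a,b]$. At most $F$ received values lie outside it, so both terms in \eqref{eq:vote} lie in it. This proves nesting. Suppose $\delta=b-a>0$. After $l$ further rounds, let $U_l$ be the set of regular nodes with value above $b-2^{-l-1}\delta$, and $V_l$ the set of those with value below $a+2^{-l-1}\delta$. These sets are disjoint, and \eqref{eq:vote} gives $U_{l+1}\subseteq U_l$ and $V_{l+1}\subseteq V_l$.

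If both are nonempty, one of them, say $U_l$, contains a node $v_i$ with $2F+1$ in-neighbors outside it. At least $F+1$ of these are regular, so $a_i\le b-2^{-l-1}\delta$ and $v_i\notin U_{l+1}$. Hence $U_N$ or $V_N$ is empty.
\end{proof}

\subsection{Convergence to Consensus}

The set $\cP_s$ need not be convex, so the nodes cannot agree by averaging approved points. The following result shows that voting succeeds whenever one point is eventually approved by everyone.

\begin{theorem}[Consensus]\label{thm:consensus}
Let Assumption~\ref{ass:robust} hold. Suppose that in a given execution
\begin{equation}\label{eq:common}
\text{there are $z$ and $k_0$ with }\pi_k(z)\in\cY_i[k]\text{ for all }k\ge k_0\text{ and }v_i\in\cR .
\end{equation}
Then all regular states converge to one point. Moreover, $x_i[k]\in\bigcup_{v_j\in\cR}\cY_j[k]$ for all $v_i\in\cR$ and all large $k$.
\end{theorem}

\begin{proof}
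By Lemma~\ref{lem:scalar}, each vote has a common limit $w(l,x)\in[0,1]$. At the end of iteration $k$,
\[
|w_i(l,x)-w(l,x)|\le\rho_k:=(1-2^{-N-1})^{\lfloor k/N\rfloor}\qquad(l\le k,\ x\in\cZ_l).
\]
Call an infinite chain \emph{clean} if $w(l,y_l)=0$ for all its entries. By \eqref{eq:common}, the chain $(k_0;\pi_{k_0}(z),\pi_{k_0+1}(z),\dots)$ is clean. Let $n^\circ$ be the least starting level of a clean chain. Choose entries $y_l^\circ$ successively, each the first that still permits a clean continuation. The resulting chain $C^\circ$ is clean. For large $k$ we have $\rho_k\le1/(k+1)$, so its truncation at level $k$ is admissible at every regular node.

Fix $l\ge n^\circ$. Finitely many chains ending at level $l$ precede the truncation of $C^\circ$, and none extends to a clean chain. By K\"onig's lemma, there is $l'\ge l$ such that every extension of any of them to level $l'$ has an entry with a positive limit vote. There are finitely many votes of level at most $l'$, so for large $k$ each positive limit among them exceeds $\rho_k+1/(k+1)$. For such $k$, none of the preceding chains extends to an admissible one.

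The selected chain therefore agrees with $C^\circ$ up to level $l$. Thus $\pi_l(x_i[k])=y_l^\circ$ for all regular nodes and all large $k$. In other words, all states eventually stay in one cube of side $2^{-l}$. Since $l$ is arbitrary, they have a common limit.

Finally, for large $k$ we have $w_i(k,x_i[k])<1$. By nesting, some regular node started this vote at $0$, and so approved $x_i[k]$.
\end{proof}

\subsection{Where Does the Common Limit Lie?}

\begin{theorem}[Convergence]\label{thm:main}
Let $\nu$ and $\eps$ be as in \eqref{eq:eps}. Let Assumptions~\ref{ass:convex} and \ref{ass:robust} hold, and Assumption~\ref{ass:zeta} if $\nu<d$. Whatever the Byzantine nodes do, the regular states of Algorithm~\ref{alg} converge to a common point $x_\infty\in\cX(\eps)$. In particular:
\begin{enumerate}
\item[(a)] On every $((\lceil d/2\rceil+1)F+1)$-robust graph, the relay screen with $q=\lceil d/2\rceil+1$ gives $x_\infty\in\cP_s$. The local screen does the same with $q=\lfloor d/2\rfloor+2$, which requires the same robustness for odd $d$ and $F$ more for even $d$.
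\item[(b)] For every $q\ge2$ and every $d$, there are $\lambda\in\Lambda_s$ and $g\in\partial f_\lambda(x_\infty)$ with $\|g\|\le\eps$.
\end{enumerate}
\end{theorem}

The proof is in the Appendix. In outline, one verifies two properties of each screen. The first is that limits of approved points lie in $\cX(\eps)$. The second is \eqref{eq:common}. Each possible reason for rejecting a point is a family of convex functions that all prefer some other point. Robustness forces any $\min\{d,\nu\}+1$ of these families to share a function. Robustness about $\nu F/2$ is enough for this, because the families can be divided between the two sets in its definition. A fixed-point argument then gives a point that no family rejects.

To compare the theorem with \cite{KXS20}, recall the radius defined there for costs with bounded subgradients. Let $x_i^*$ minimize $f_i$ and put $\tilde R_i=\|x_i^*-\hat x\|$. For $a>0$, the set $\{f_i\le f_i(x_i^*)+a\}$ lies in a ball $\cB(x_i^*,\delta_i(a))$. At any $x$ outside that set, every subgradient makes an angle at most $\theta_i(a)<\pi/2$ with $x-x_i^*$ \cite[Proposition~2]{KXS20}. The radius is
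\[
R^*=\inf_{a>0}\ \max_{v_i\in\cR}\ \max\{\tilde R_i\sec\theta_i(a),\ \tilde R_i+\delta_i(a)\}.
\]

\begin{proposition}\label{prop:region}
Let Assumption~\ref{ass:convex} hold, let $\eps\ge0$, and let $x\in\cX(\eps)$.
\begin{enumerate}
\item[(a)] There are $\lambda\in\Lambda_s$ and $g\in\partial f_\lambda(x)$ with $\|g\|\le\eps$. Also, $\argmin f\subseteq\cP_s=\cX(0)$.
\item[(b)] If the regular subgradients have norm at most $L$, then $x\in\cB(\hat x,R^*)$, and for every minimizer $x^*$ of $f$,
\[
f(x)-f(x^*)\le\Big(\frac{s}{|\cR|}\,\eps+\Big(1-\frac{s}{|\cR|}\Big)L\Big)\|x-x^*\|.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
(a) The function $f_\lambda(x)-f_\lambda(y)-\eps\|x-y\|$ is continuous, affine in $\lambda$ and concave in $y$. By \eqref{eq:target} and the minimax theorem on $\Lambda_s\times\cB(x,1)$, some $\lambda$ makes it nonpositive for all $y\in\cB(x,1)$. Then $x$ minimizes the convex function $f_\lambda+\eps\|\cdot-x\|$, and the subdifferential sum rule gives $g$. Taking $\eps=0$ shows $\cX(0)\subseteq\cP_s$, and the reverse inclusion is immediate. The uniform weights belong to $\Lambda_s$, so $\argmin f\subseteq\cP_s$.

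(b) For the first claim we follow \cite[Proposition~3]{KXS20}. Suppose $\|x-\hat x\|>R^*$, and choose $a$ so that $\|x-\hat x\|$ exceeds all the terms defining $R^*$. Then $\|x-x_i^*\|>\delta_i(a)$, so each $g_i\in\partial f_i(x)$ is nonzero and within angle $\theta_i(a)$ of $x-x_i^*$. The angle between $x-x_i^*$ and $x-\hat x$ is at most $\arcsin(\tilde R_i/\|x-\hat x\|)<\pi/2-\theta_i(a)$. Hence $\langle g_i,\hat x-x\rangle<0$. As $\partial f_i(x)$ is compact, every regular cost has a negative directional derivative toward $\hat x$. This contradicts the second condition in \eqref{eq:target}.

For the second claim, take $\lambda$ from (a) and write
\[
f=\frac{s}{|\cR|}f_\lambda+\sum_{v_i\in\cR}\frac{1-s\lambda_i}{|\cR|}f_i .
\]
The coefficients in the sum are nonnegative and total $1-s/|\cR|$. Now use $f_\lambda(x)-f_\lambda(x^*)\le\eps\|x-x^*\|$ and the Lipschitz bound.
\end{proof}

Thus the conclusions of Theorems 1 and 2 of \cite{KXS20} hold for Algorithm~\ref{alg} on every $(2F+1)$-robust graph. When $\eps=0$, the set $\cP_s$ does not depend on $\hat x$. The limit then lies in the balls of all possible auxiliary points at once, and none has to be computed.

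\subsection{Can the Robustness Be Lowered?}

The next theorem applies to all deterministic algorithms, including those with identifiers, full knowledge of the graph, and unlimited messages and computation. It is proved in the Appendix.

\begin{theorem}[Tightness]\label{thm:lower}
Let $F\ge1$.
\begin{enumerate}
\item[(a)] For every $d\ge2$ there is a $(\lceil d/2\rceil+1)F$-robust graph on which no algorithm guarantees both $\|x_i[k]-x_j[k]\|\to0$ and $\dist(x_i[k],\cP_1)\to0$ for all regular nodes against $F$-local adversaries. This holds even for $1$-Lipschitz costs satisfying Assumption~\ref{ass:convex}.
\item[(b)] Let $q\ge2$, $d\ge16(2q-1)$ and $\zeta>0$. There is a $(q+1)F$-robust graph with the following property. Suppose an algorithm guarantees a common limit $x_\infty$ against $F$-local adversaries under Assumptions~\ref{ass:convex} and \ref{ass:zeta}. Then in some such execution, every subgradient at $x_\infty$ of every convex combination of the regular costs has norm at least $\zeta/(6\sqrt{2q-1})$.
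\end{enumerate}
\end{theorem}

\section{Examples}

The experiment in \cite{KXS20} has $d=3$, $F=2$ and quadratic costs, and uses a $15$-robust network. With the local screen, $7$-robustness suffices for convergence to an exact weighted minimizer, and the gradients need not be saturated. By Theorem~\ref{thm:lower}, $6$-robustness does not suffice. On a $15$-robust network, \eqref{eq:s} also ensures that no agent has weight above $1/8$.

The region $\cP_s$ can be arbitrarily smaller than the ball. Let $d\ge2$ and $f_i(x)=\|A(x-a_i)\|$, with $A$ invertible and the regular $a_i$ not all equal. Projection in the norm $\|A\,\cdot\|$ shows that $\cP_s$ lies in the convex hull of the regular $a_i$, whatever $A$ is. As the condition number of $A$ grows, the largest angle between $u$ and $A^TAu$ tends to $\pi/2$, so $R^*\to\infty$.

Finally, on a complete graph $1-s/|\cR|\le mF/N$. In the setting of Theorem~\ref{thm:main}(a), with $L$-Lipschitz costs, Proposition~\ref{prop:region} gives
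\[
f(x_\infty)-\min f\le 2LR^*\,\frac{(d+1)F}{N},
\]
whereas membership in the ball gives the bound $2LR^*$.

\section{Conclusion and Future Work}

For $d\ge2$, the least robustness that guarantees agreement on a minimizer of a convex combination of the regular costs is $(\lceil d/2\rceil+1)F+1$. In particular, planar problems need only the robustness $2F+1$ used for scalar ones. For $r>2F$ and $d$ large compared with $r/F$, the best worst-case stationarity error on $r$-robust graphs has order $\zeta\sqrt{F/r}$. We have not determined the communication needed for these guarantees, or whether a screen as simple as the local one attains the threshold for even $d$.

\appendix
\section{Appendix}

\subsection{Additional Lemma}

A \emph{family} is a nonempty finite set $\cH$ of convex functions $\R^d\to\R$. Write $D_\cH(x,y)=\min_{h\in\cH}(h(x)-h(y))$. When we say that any $n$ members of a collection intersect, repetitions are allowed.

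\begin{lemma}\label{lem:core}
Let $\mathfrak H$ be a collection of families, one of which consists of functions with bounded sublevel sets. Suppose that one of the following holds.
\begin{enumerate}
\item[(i)] $\eps=0$, and any $d+1$ families share a function.
\item[(ii)] $\eps=\zeta/\sqrt\nu$, any $\nu+1$ families share a function, and for each $\cH\in\mathfrak H$ and each $x$ the set $\bigcup_{h\in\cH}\partial h(x)$ lies in a ball of radius $\zeta$.
\end{enumerate}
Then there is $z$ such that for all $\cH\in\mathfrak H$, $y\in\R^d$ and $\beta\in[0,1]$,
\begin{equation}\label{eq:core}
D_\cH(z,y)\le\eps\|z-y\|\qquad\text{and}\qquad D_\cH(z,\beta z)\le0 .
\end{equation}
\end{lemma}

\begin{proof}
We first find $z_n\in K=\cB(0,n)$ satisfying \eqref{eq:core} with $y$ restricted to $K$. Suppose there is none. Then at each $x\in K$, one of the continuous functions
\[
\max\{0,\,D_\cH(x,y)-\eps\|x-y\|\}\quad(y\in K),\qquad \max\{0,\,D_\cH(x,\beta x)\}\quad(\beta\in[0,1])
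\]
is positive. We call these functions of the first and second kind. By compactness, finitely many of them, $\psi_t$, have a positive sum on $K$. Let $\cH_t$ be the family used in $\psi_t$. Put $y_t=y$ for the first kind and $y_t=0$ for the second. Brouwer's theorem gives $x\in K$ with
\[
x=\sum_t\psi_t(x)y_t\Big/\sum_t\psi_t(x).
\]
Keep only the indices with $\psi_t(x)>0$. For these $y_t\ne x$, and the unit vectors $u_t=(y_t-x)/\|y_t-x\|$ satisfy $\sum_t\mu_tu_t=0$ for some $\mu_t>0$. For $h\in\cH_t$ and $g\in\partial h(x)$, the subgradient inequality gives
\begin{equation}\label{eq:signs}
\langle g,u_t\rangle<-\eps\quad\text{(first kind)},\qquad\langle g,u_t\rangle<0\quad\text{(second kind)}.
\end{equation}

In case (i), Carath\'eodory's theorem writes $0$ as a convex combination of at most $d+1$ of the $u_t$. A subgradient of a function shared by the corresponding families contradicts \eqref{eq:signs}.

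In case (ii), all $u_t$ of the second kind equal $-x/\|x\|$, so some index is of the first kind. Scale the $\mu_t$ so that those of the first kind sum to one, and let $u$ be the sum of $\mu_tu_t$ over the first kind. If no index is of the second kind, then $u=0$, and we let $\cH'$ be any family. Otherwise $u$ is a positive multiple of $x$, and we let $\cH'$ be the family of an index of the second kind. In both cases, all subgradients $g$ at $x$ of functions in $\cH'$ satisfy $\langle g,u\rangle\ge0$ and lie in one ball $\cB(c,\zeta)$.

Draw $\nu$ indices of the first kind independently with probabilities $\mu_t$, and write the average of their vectors as $u+e$. Then $\mathbb Ee=0$ and $\mathbb E\|e\|^2\le1/\nu$. Hence some outcome has $\langle c,e\rangle-\zeta\|e\|\ge-\eps$. Take a function shared by $\cH'$ and the $\nu$ families drawn, and let $g$ be a subgradient of it at $x$. By \eqref{eq:signs},
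\[
-\eps>\langle g,u+e\rangle\ge\langle g,e\rangle\ge\langle c,e\rangle-\zeta\|e\|\ge-\eps,
\]
a contradiction.

So $z_n$ exists for every $n$. Apply the second inequality in \eqref{eq:core}, with $\beta=0$, to the family with bounded sublevel sets. It shows that $(z_n)$ is bounded. By continuity, any cluster point satisfies \eqref{eq:core}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Fix an execution. For each screen we prove \eqref{eq:common} and the following property:
\begin{equation}\label{eq:sound}
\text{if }\xi_k\in\bigcup_{v_i\in\cR}\cY_i[k]\text{ for all large $k$ and }\xi_k\to x,\text{ then }x\in\cX(\eps).
\end{equation}

\medskip\noindent\textbf{Step 1: The local screen satisfies \eqref{eq:sound}.}
A regular node raises a bit only if some regular in-neighbor already holds $1$. So if a regular node ends with bit $1$ for $(\xi_k,y)$, some regular $v_i$ started with bit $1$. Choose $B=\cN_i^-\cap\mathcal A$ in \eqref{eq:Delta}. Tables from regular nodes are correct and are never discarded, and the uniform weights on $s_i$ regular nodes belong to $\Lambda_s$. Therefore
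\[
D(\xi_k,y)\le c_k(\xi_k,y)+\tau_k\qquad\text{for all }y\in\cZ_k .
\]
Substitute $y=\pi_k(y')$ for fixed $y'\in\R^d$, and then $y=\pi_k(\beta\xi_k)$ for fixed $\beta\in[0,1]$. Letting $k\to\infty$ gives the two conditions in \eqref{eq:target}.

\medskip\noindent\textbf{Step 2: The local screen satisfies \eqref{eq:common}.}
Call a nonempty set $T\subseteq\cR$ \emph{insulated} if each of its nodes has at most $F$ in-neighbors in $\cR\setminus T$.

\begin{lemma}\label{lem:insulated}
Any $2q-2$ insulated sets have a common node.
\end{lemma}

\begin{proof}
Otherwise take a minimal subcollection with empty intersection. It has between $2$ and $2q-2$ members. Split it into two nonempty parts with at most $q-1$ members each. The intersections of the two parts are nonempty and disjoint. A node in either intersection has at most $(q-1)F$ regular and $F$ Byzantine in-neighbors outside it. This contradicts $(qF+1)$-robustness.
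\end{proof}

After some iteration no further table is discarded. A table that is never discarded extends to a convex function, namely the supremum of $f_{ij}(x)+\langle g_{ij}(x),\cdot-x\rangle$ over $x\in\bigcup_k\cZ_k$. By the consistency test, this supremum agrees with the table at all grid points. It is therefore finite on their convex hull, which is $\R^d$. So for large $k$, each $f_{ij}$ is the restriction of a fixed convex function on $\R^d$, which we also denote by $f_{ij}$.

For an insulated $T$, and sets $B_i\subseteq\cN_i^-$ with $|B_i|\le F$ for $v_i\in T$, define
\[
\cH(T,(B_i))=\{f_{iJ}:\ v_i\in T,\ J\subseteq\bar\cN_i\setminus B_i,\ |J|=s_i\}.
\]
If $\nu<d$, require in addition that $J\subseteq\cR$. We check the hypotheses of Lemma~\ref{lem:core}, recalling that here $\nu+1=2q-2$.

If $\nu\ge d$, any $d+1$ of the sets $T$ share a node $v_i$ by Lemma~\ref{lem:insulated}. Remove the corresponding $d+1=m$ sets $B_i$ from $\bar\cN_i$. At least $s_i$ nodes remain, since $v_i$ itself is never removed. So the families share some $f_{iJ}$, and (i) holds.

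If $\nu<d$, any $\nu+1$ of the sets $T$ share a node $v_i$. Remove the corresponding sets $B_i$ and the Byzantine in-neighbors of $v_i$. This removes at most $(\nu+2)F=mF$ nodes, so the families again share a function. All their members are averages of regular costs, so Assumption~\ref{ass:zeta} gives (ii).

In both cases the families are in particular nonempty. The choice $T=\cR$, $B_i=\cN_i^-\cap\mathcal A$ gives a family with bounded sublevel sets. Let $z$ be the point supplied by Lemma~\ref{lem:core}.

The finitely many functions $f_{iJ}$ have a common Lipschitz constant $L'$ on $\cB(0,\|z\|+2\sqrt d)$. Put $x=\pi_k(z)$ and $\delta=\sqrt d\,2^{-k}$. For every family $\cH$ and every $y$, \eqref{eq:core} gives
\[
D_\cH(x,y)\le\eps\|x-y\|+(L'+\eps)\delta .
\]
If $y=\pi_k(\beta x)$ with $\beta\in[0,1]$, then $\|y-\beta z\|\le2\delta$, so $D_\cH(x,y)\le3L'\delta$. Since $\tau_k/\delta\to\infty$, for all large $k$ we have $x\in\cZ_k$ and
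\begin{equation}\label{eq:pass}
D_\cH(x,y)\le c_k(x,y)+\tau_k\qquad\text{for all families }\cH\text{ and all }y\in\cZ_k .
\end{equation}

Fix such a $k\ge N$ and a point $y\in\cZ_k$. Let $T_0$ be the set of regular nodes whose bit for $(x,y)$ starts at $0$. Let $T_{l+1}$ consist of the nodes of $T_l$ with at most $F$ in-neighbors in $\cR\setminus T_l$. By induction, every regular node outside $T_l$ holds $1$ after $l$ rounds. The sequence is constant from $l=N$ on, so $T_N$ is empty or insulated.

If $T_N$ were insulated, choose for each of its nodes a set $B_i$ attaining the maximum in \eqref{eq:Delta}. All these nodes started at $0$, so $\cH(T_N,(B_i))$ would violate \eqref{eq:pass}. Hence $T_N=\emptyset$. This holds for every $y$, so every regular node approves $\pi_k(z)$.

\medskip\noindent\textbf{Step 3: The relay screen satisfies \eqref{eq:sound}.}
The actual execution defines a scenario $E_0$, which is plausible at every regular node once $k\ge N$. Each approved point is then within $\sqrt d\,2^{-k}$ of the closed set $\cX(\eps)$.

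\medskip\noindent\textbf{Step 4: The relay screen satisfies \eqref{eq:common}.}
Let $\mathfrak E$ be the set of all scenarios that are plausible at some regular node in some iteration $k\ge N$. It contains $E_0$. It may also contain scenarios of unbounded size, and scenarios that are later refuted.

\begin{lemma}\label{lem:views}
For any $E_1,\dots,E_m\in\mathfrak E$, some view of depth $1$ is held by a regular node in each of them.
\end{lemma}

\begin{proof}
Let $E_1$ be the smallest of these scenarios, and put $n=\max\{N,|E_1|\}$. For nonempty $I\subseteq\{0,\dots,m\}$, let $W_I^l$ be the set of depth-$l$ views that are held by a regular node in each $E_t$, $t\in I$. Truncating a view in $W_I^{l+1}$ gives a view in $W_I^l$. Each $E_t$ with $t\in[m]$ is plausible in some iteration $k\ge\max\{N,|E_t|\}\ge n$. Hence
\begin{equation}\label{eq:start}
W_{\{0,t\}}^{mn}\ne\emptyset\qquad(t\in[m]).
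\end{equation}

\emph{Claim.} Suppose $|I|,|J|\le q$, and $t\in I\cap J$ satisfies $|E_t|\le n$. If $W_I^{l+n}$ and $W_J^{l+n}$ are nonempty, then so is $W_{I\cup J}^l$.

To prove the claim, let $S^j$ be the set of regular nodes of $E_t$ whose depth-$j$ view lies in $W_I^j$. Then $S^l\supseteq\dots\supseteq S^{l+n}\ne\emptyset$. Since $|E_t|\le n$, we have $S^j=S^{j+1}$ for some $l\le j<l+n$. Take a node of this set. Its depth-$(j+1)$ view is held by a regular node in each $E_u$, $u\in I$; in $E_t$ we choose the node itself. Each chosen node has at most $F$ Byzantine links. So all but at most $qF$ link numbers belong to regular senders in all these scenarios. The message on such a link lies in $W_I^j$, and hence its sender in $E_t$ lies in $S^j$. Thus $S^j$ is not $(qF+1)$-reachable.

The same construction for $J$ gives a second nonempty set that is not $(qF+1)$-reachable. By robustness of the graph of $E_t$, the two sets share a node. Its depth-$l$ view lies in $W_{I\cup J}^l$, which proves the claim.

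We now show by induction on $|I|$ that
\[
W_I^{(m+1-|I|)n}\ne\emptyset\qquad\text{whenever }1\in I\subseteq[m]\text{ and }|I|\ge2 .
\]
For $I=\{1,u\}$, apply the claim to $\{0,1\}$ and $\{0,u\}$ with $t=0$, using \eqref{eq:start}. If $|I|\ge3$, split $I\setminus\{1\}$ into two nonempty parts of size at most $q-1$; this is possible because $m\le2q-1$. Add the index $1$ to each part. Both resulting sets are smaller than $I$, so by induction and truncation each has a common view of depth $(m+2-|I|)n$. Apply the claim with $t=1$.

Taking $I=[m]$ gives a common view of depth $n\ge1$, which we truncate to depth $1$.
\end{proof}

For a scenario $E$, let $\cH(E)$ consist of the averages $|J|^{-1}\sum_{v_j\in J}f_j$, where $v_i$ is regular and $J$ is a set of $s_i$ regular nodes of $\bar\cN_i$. All of these objects are taken in $E$.

Given $m$ scenarios in $\mathfrak E$, take the common view from Lemma~\ref{lem:views}. It determines a node's own cost, its in-degree (and hence $s_i$), and the function received on each link. At most $mF$ link numbers are Byzantine in at least one of the scenarios. So at least $s_i$ of the listed functions, counting the node's own, come from regular nodes in every scenario. The average of $s_i$ of them belongs to all $m$ families $\cH(E)$.

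If $\nu\ge d$, then $m=d+1$, and case (i) of Lemma~\ref{lem:core} applies. If $\nu<d$, then $m=\nu+1$, and case (ii) applies because every scenario satisfies Assumption~\ref{ass:zeta}. The functions in $\cH(E_0)$ have bounded sublevel sets. We obtain a point $z$ satisfying \eqref{eq:core} for all $\cH(E)$, $E\in\mathfrak E$.

Every member of $\cH(E)$ has the form $f_\lambda$ with $\lambda$ in the set $\Lambda_s$ of $E$. Hence $z\in\cX_E(\eps)$ for all $E\in\mathfrak E$. It follows that $\pi_k(z)\in\cY_i[k]$ for every regular node, once $k\ge N$ and $\pi_k(z)\in\cZ_k$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Steps 2 and 4, Theorem~\ref{thm:consensus} applies to either screen. The states have a common limit, and they are eventually approved by some regular node. By Steps 1 and 3, the limit lies in $\cX(\eps)$. The values of $q$ in part (a) give $\nu\ge d$. Parts (a) and (b) now follow from Proposition~\ref{prop:region}(a).
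\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Both parts use one construction. Fix integers $2\le b<M$. A \emph{block} is a nonempty subset of $[M]$ with at most $b$ elements.

\begin{lemma}\label{lem:graph}
There is a $(\lceil b/2\rceil+1)F$-robust graph with the following property. For every deterministic algorithm and every assignment of costs $\varphi_B$ to the blocks, there are executions $E_1,\dots,E_M$ with $F$-local adversaries such that:
\begin{enumerate}
\item[(i)] every regular cost in $E_t$ equals $\varphi_B$ for some block $B\ni t$;
\item[(ii)] any two of the executions have a common regular node with the same sequence of states.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $p=\lceil b/2\rceil$ and $r=(p+1)F$. A \emph{pattern} $P$ is a nonempty set of pairwise disjoint blocks, and $\supp P$ is their union. It is \emph{full} if $\supp P=[M]$. Write $P\preceq Q$ if every block of $P$ lies in a block of $Q$. If $t\in\supp P$ and $|\supp P|\ge2$, let $P-t$ be the pattern obtained by deleting $t$ and dropping an empty block if one arises.

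\emph{The graph.} For each pattern $P$ create a set $C_P$ of nodes, of size $2r$ if $P$ is full and of size $F$ otherwise. The in-neighbors of a node in $C_P$ are all nodes of the sets $C_{P-t}$, and all other nodes of the sets $C_Q$ with $Q$ full and $P\preceq Q$.

\emph{Robustness.} Let $S$ be nonempty and not $r$-reachable. Among the patterns with $S\cap C_P\ne\emptyset$, choose one with the smallest support. The sets $C_{P-t}$ are disjoint from each other and from $S$, so $|\supp P|\le p$. Moreover, for each full $Q\succeq P$, the set $S$ misses fewer than $r$ nodes of $C_Q$, and so contains more than half of $C_Q$.

Let $S'$ be another such set, with pattern $P'$. If the two supports meet, their union has at most $2p-1\le b$ elements, and we take it as one block. Otherwise we take the two supports as two blocks. Adding singletons gives a full pattern $Q$ with $P,P'\preceq Q$. Then $S$ and $S'$ meet in $C_Q$. Hence the graph is $r$-robust.

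\emph{The executions.} We first define an auxiliary system. For each node $v\in C_P$ and each block $B\in P$, it has a copy $(v,B)$ that runs the program of $v$ with cost $\varphi_B$. Let $v'\in C_{P'}$ be an in-neighbor of $v$. By construction, $B\cap\supp P'$ is either empty or contained in a unique block $B'$ of $P'$. In the first case, $(v,B)$ receives a default message on that link. In the second, it receives what $(v',B')$ addresses to $v$. This determines the behavior of all copies.

In $E_t$, a node $v\in C_P$ is regular exactly when $t\in\supp P$. Its cost is then $\varphi_B$, where $B$ is the block of $P$ containing $t$. Its only Byzantine in-neighbors are the $F$ nodes of $C_{P-t}$, if that pattern exists, so the adversary is $F$-local. These nodes send to $v$ whatever $(v,B)$ receives on their links in the auxiliary system. For a regular in-neighbor $v'\in C_{P'}$, we have $t\in B\cap\supp P'\subseteq B'$, so $B'$ is the block used by $v'$ in $E_t$. By induction on the rounds, every regular $v$ behaves as its copy $(v,B)$.

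Property (i) holds by construction. For (ii), take a node of $C_P$ with $P=\{\{t,u\}\}$. It behaves as the same copy in $E_t$ and $E_u$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a) Take $b=d$, $M=d+1$, and affinely independent points $a_1,\dots,a_{d+1}$. Let $\varphi_B(x)=\|x-a_j\|$, where $j$ is the least index outside $B$. In $E_t$, every regular cost is centered at a vertex of the facet $\Phi_t=\operatorname{conv}\{a_j:j\ne t\}$. Projecting an outside point onto $\Phi_t$ strictly decreases all these costs. Hence $\cP_1\subseteq\Phi_t$ in $E_t$.

Suppose that an algorithm gives both guarantees, and let $x[k]$ be the state of a regular node in $E_1$. By consensus in $E_1$ and Lemma~\ref{lem:graph}(ii), $\dist(x[k],\Phi_t)\to0$ for every $t$. A cluster point of $x[k]$ then lies in all facets of a simplex, which is impossible.

(b) Take $b=2q-1$ and $M=16b\le d$, so that the graph is $(q+1)F$-robust. Let $a_B$ be the unit vector with entries $|B|^{-1/2}$ on $B$ and $0$ elsewhere, and let $\varphi_B(x)=\zeta\|x-a_B\|$. These costs satisfy Assumptions~\ref{ass:convex} and \ref{ass:zeta}. By Lemma~\ref{lem:graph}(ii), all $M$ executions have the same limit $x$.

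If $\|x\|>2$, then for every block $B$,
\[
\Big\langle\nabla\varphi_B(x),\frac{x}{\|x\|}\Big\rangle\ge\zeta\,\frac{\|x\|-1}{\|x\|+1}\ge\frac\zeta3 .
\]
This inequality passes to convex combinations, so any of the executions has the required property.

If $\|x\|\le2$, then for some $t\in[M]$ the $t$-th coordinate of $x$ has absolute value at most $2/\sqrt M=1/(2\sqrt b)$. For every block $B\ni t$, the $t$-th coordinate of $a_B-x$ is at least $1/(2\sqrt b)$, and $\|a_B-x\|\le3$. So $\varphi_B$ is differentiable at $x$, and the $t$-th coordinate of its gradient is at most $-\zeta/(6\sqrt b)$. By Lemma~\ref{lem:graph}(i), the same holds for every convex combination of the regular costs in $E_t$.
\end{proof}

\end{document}
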